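\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,total={18cm,24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\mf}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}

\title{One Scalar for a Vector-Valued Leader:\\ Exact Distributed Differentiation and Its Logarithmic Noise Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed differentiator of Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich lets agents that exchange one scalar recover a scalar leader signal and its first $m$ derivatives, when the $(m+1)$-th derivative is bounded. We ask whether the same network can serve a leader moving in $\R^d$ with $d\geq2$. For every $m\geq1$ it can, provided that the leader shares a clock with the agents and causally encodes its trajectory into a scalar message with bounded $(m+1)$-th derivative. An explicit, infinite-dimensional encoder and decoder give every agent the leader's current state exactly after a finite time. We then determine the cost under noise of unknown amplitude $\eps$. For a nonincreasing, slowly varying $\omega\geq1$, a single encoder of this kind can yield worst-case steady-state errors $O\big((\eps\omega(\eps))^{(m+1-\mu)/(m+1)}\big)$ in all derivatives $\mu=0,\dots,m$, as $\eps\to0$, if and only if $\int_0^1 d\eps/(\eps\omega(\eps))<\infty$. Thus a position error $O(\eps\log^{\kappa}(1/\eps))$ is attainable exactly when $\kappa>1$. The necessity part assumes no continuity of the encoder and no limit on its memory.
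\end{abstract}

\section{Introduction}

A distributed differentiator is a protocol by which a group of agents reconstructs a leader's signal and its derivatives, although only some of them receive that signal. The protocol of \cite{source}, modeled on the robust exact differentiator (RED) of \cite{levant}, does this with one scalar message per agent. If the signal has a bounded $(m+1)$-th derivative, the estimates become exact in finite time. Under noise of amplitude $\eps$, the error in the $\mu$-th derivative is $O(\eps^{(m+1-\mu)/(m+1)})$, with gains that do not depend on $\eps$.

The leader's output in \cite{source} is itself a scalar, whereas the leader of a formation moves in the plane or in space. One can run a copy of the protocol for each of the $d$ coordinates, but each agent then sends $d$ scalars. This raises the question studied here: \emph{can one scalar network carry a vector-valued leader exactly and without delay, and at what cost in accuracy?} Sending the coordinates in turn at a fixed rate is not exact, since each coordinate moves unpredictably while the others are sent. Switching faster is restricted by the smoothness that the network requires of its input.

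Recent work on exact differentiation does not address this question. The Lyapunov framework of \cite{ahc} supplies a gain design procedure for the protocol of \cite{source} at every order. It also gives an observer for formations in $\R^d$, whose messages have $d$ components. Optimal causal differentiators of every order are constructed in \cite{seeber} for a directly measured scalar signal. We adopt the description of differentiators as causal operators used there. Scalar projections of vector states are exchanged in \cite{wang,rostami} to solve static equations and optimization problems asymptotically.

Closer antecedents come from analog coding. Interleaving digits to pack several numbers into one goes back to Shannon \cite{shannon}. Limitations of a single modulation used at all noise levels were found by Ziv \cite{ziv}, and a single map with the optimal distortion exponent is given in \cite{taherzadeh}. These results concern finite blocks of samples and Gaussian noise. Our encoder borrows two ideas from that literature: sending phases at geometrically increasing frequencies \cite{chen,vaishampayan}, and resolving a modulo ambiguity by prediction \cite{kochman}. Our converse is inspired by the principle that a function with a bounded derivative cannot oscillate at all scales \cite{dorronsoro}, and its induction with an auxiliary function follows the pattern of Burkholder's method \cite{burkholder}. That principle is not sufficient here, because the leader's trajectory obeys it too. The additional step is to choose the trajectory by feedback from the message, so that one direction of motion erases what the encoder sends about another.

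For $m\geq1$, $d\geq2$, a common clock, and messages with bounded $(m+1)$-th derivative, the contributions are these:
\begin{itemize}
\item One scalar suffices for exact distributed differentiation in any dimension. The protocol of \cite{source} runs unchanged between an encoder at the leader and a decoder at each agent, both infinite-dimensional.
\item An integral test characterizes which slowly varying losses relative to the RED accuracy can be attained by a design that does not know the noise level. The threshold is logarithmic for every $m$ and $d$.
\item The converse holds for all causal encoders and decoders. It also holds for each derivative separately, with a slightly weaker conclusion for the first derivative when $m=1$.
\item With two scalars, any power of the logarithm above $1/2$ is attainable.
\end{itemize}
We know of no earlier treatment of this problem. Table~\ref{tab} compares the resulting designs.

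\begin{table}[h]
\centering
\begin{tabular}{lccl}
\textbf{Design} & \textbf{Leader dimension} & \textbf{Scalars sent} & \textbf{Position error}\\ \hline
\cite{source} & $1$ & $1$ & $O(\eps)$\\
\cite{source}, one copy per coordinate & $d$ & $d$ & $O(\eps)$\\
Theorem~\ref{th:main} & $d\geq2$ & $1$ & $O(\eps\log^\kappa(1/\eps))$ if and only if $\kappa>1$\\
Proposition~\ref{prop:two} & $d\geq2$ & $2$ & $O(\eps\log^\kappa(1/\eps))$ if $\kappa>1/2$
\end{tabular}
\caption{Exact distributed differentiators whose messages have a bounded $(m+1)$-th derivative, $m\geq1$.}
\label{tab}
\end{table}

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:perf} applies it to networks and treats measurement noise and two-scalar messages. Section~\ref{sec:ex} works out the planar second-order case, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} Throughout, $n:=m+1$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$. The class $\F_L^d$ consists of the $C^m$ functions $\mf u:[0,\infty)\to\R^d$ whose $m$-th derivative is $L$-Lipschitz, so that $\|\mf u^{(n)}\|\leq L$ almost everywhere. A map between signals is \emph{causal} if, for every $t$, inputs that agree on $[0,t]$ have outputs that agree on $[0,t]$. We write $\mathcal P_m$ for the polynomials of degree at most $m$.

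\section{Main result}\label{sec:main}

\subsection{Problem statement}

Consider the network of \cite{source}. Agent $i$ has neighbors $\mathcal N_i$, and $b_i\in\{0,1\}$ indicates whether it receives a copy $y_i$ of a scalar signal $y\in\F_K^1$. It broadcasts $x_{i,0}$ and runs, in Filippov's sense,
\begin{equation}\label{eq:protocol}
\dot x_{i,\mu}=x_{i,\mu+1}-k_\mu\tilde L^{\frac{\mu+1}{n}}\sgn{\sum_{j\in\mathcal N_i}(x_{i,0}-x_{j,0})+b_i(x_{i,0}-y_i)}{\frac{m-\mu}{n}},\qquad \mu=0,\dots,m,
\end{equation}
where $x_{i,m+1}:=0$.

\begin{assumption}\label{as:graph}
The agents form a finite, fixed, connected, undirected graph, and $b_i=1$ for some $i$.
\end{assumption}

With suitable gains, \eqref{eq:protocol} delivers $y$ to every agent with an error proportional to the noise (Lemma~\ref{le:source} in the Appendix). Conversely, if $x_{i,0}=y_i=y$ for all $i$ on an interval, then \eqref{eq:protocol} forces $|y^{(n)}|\leq k_m\tilde L$ there. A bound on $y^{(n)}$ is therefore necessary for the network to carry $y$ exactly. The leader's trajectory will now be $\mf u\in\F_L^d$.

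\begin{definition}
An \emph{encoder} is a causal map $\mf u\mapsto y$ from $\F_L^d$ to $\F_K^1$, and $y$ is called the \emph{message}. A \emph{decoder} is a causal map from locally bounded scalar signals $z$ to $\R^d$-valued estimates $\hat{\mf u}_0,\dots,\hat{\mf u}_m$. The worst-case steady-state error of the pair is
\[
E_\mu(\eps)=\sup\Big\{\limsup_{t\to\infty}\|\hat{\mf u}_\mu(t)-\mf u^{(\mu)}(t)\|\ :\ \mf u\in\F_L^d,\ \sup_{t\geq0}|z(t)-y(t)|\leq\eps\Big\}.
\]
\end{definition}

Both maps may depend explicitly on time, which amounts to a common clock.

\begin{definition}
A \emph{loss factor} is a nonincreasing function $\omega:(0,1]\to[1,\infty)$ with $\omega(\eps/2)/\omega(\eps)\to1$ as $\eps\to0$.
\end{definition}

The RED accuracy corresponds to $\omega\equiv1$.

\subsection{Main theorem}

\begin{theorem}\label{th:main}
Let $m\geq1$, $d\geq2$, $L,K>0$, and let $\omega$ be a loss factor. Consider the condition
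\begin{equation}\label{eq:test}
\int_0^1\frac{d\eps}{\eps\,\omega(\eps)}<\infty .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{eq:test} holds, there are an encoder, a decoder and constants $C,\eps_0>0$ with the following property. For every $\mf u\in\F_L^d$ there is $T_0$, depending on $\mf u$ only through $\mf u(0),\dots,\mf u^{(m)}(0)$, such that if $t\geq T_0$ and $|z-y|\leq\eps\leq\eps_0$ on $[t/2,t]$, then
\begin{equation}\label{eq:upper}
\|\hat{\mf u}_\mu(t)-\mf u^{(\mu)}(t)\|\leq C\big(\eps\,\omega(\eps)\big)^{\frac{n-\mu}{n}},\qquad\mu=0,\dots,m .
\end{equation}
For $\eps=0$ the right-hand side is read as zero.
\item[(b)] If \eqref{eq:test} fails, then every encoder and decoder satisfy
\begin{equation}\label{eq:lower}
\limsup_{\eps\to0}\ \frac{E_\mu(\eps)}{\big(\eps\,\omega(\eps)^\lambda\big)^{\frac{n-\mu}{n}}}=\infty
\end{equation}
with $\lambda=1$, for each $\mu\in\{0,\dots,m\}$ such that $(m,\mu)\neq(1,1)$. For $(m,\mu)=(1,1)$, \eqref{eq:lower} holds for every $\lambda\in(0,1)$. Both statements remain true if a different decoder is used for each $\eps$.
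\end{itemize}
In particular, a single pair can have $E_\mu(\eps)=O\big((\eps\omega(\eps))^{(n-\mu)/n}\big)$ for all $\mu=0,\dots,m$ if and only if \eqref{eq:test} holds.
\end{theorem}

\subsection{Proof of the main result}

\subsubsection{Proof of Theorem~\ref{th:main}(a)}\label{sec:upper}

The message is a superposition of pulse trains, one for each time scale. Each train carries samples of $\mf u$ modulo a number matched to that scale.

\emph{Encoder.} Let $M=(n+1)^2$. Let $\psi$ be the B-spline of degree $n$ with knots $1/M,\dots,(n+2)/M$, scaled so that $\psi(1/(n+1))=1$. It is of class $C^m$ and is supported in $[1/M,2/(n+1))$. For $j\in\mathbb Z$ set
\[
h_j=M^{-j},\qquad \tau_j=2dh_j,\qquad
w_j=\begin{cases}M^j,&j\leq0,\\ 1/\omega(h_{j-1}^n),&j\geq1,\end{cases}\qquad
A_j=\frac{Kw_jh_j^n}{\|\psi^{(n)}\|_\infty\sum_{i}w_i}.
\]
The sum is finite by \eqref{eq:test} and the monotonicity of $\omega$. Moreover, $w_j\leq1$, and $w_jh_j^n$ decreases to zero as $j$ increases. With $C_m$ from Lemma~\ref{le:interp}, put $Q=3+2C_m(1+L)M^n$.

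The intervals $[kh_j,(k+1)h_j]$, $k\geq0$, are the \emph{slots} of level $j$. Consecutive groups of $2d$ slots form \emph{frames} of length $\tau_j$. To the slots of a frame starting at $t'$ assign, in a fixed order, the symbols
\[
\cos\frac{2\pi u_l(t')}{Q\tau_j^n},\qquad\sin\frac{2\pi u_l(t')}{Q\tau_j^n},\qquad l=1,\dots,d .
\]
Writing $s_{j,k}$ for the symbol of slot $k$ of level $j$, define
\begin{equation}\label{eq:enc}
y(t)=\sum_{j\in\mathbb Z}A_j\sum_{k\geq0}s_{j,k}\,\psi(t/h_j-k).
\end{equation}
This map is causal. All levels $i<j$ vanish on $[0,h_j]$, so the series converges in $C^m$ on bounded intervals. The $n$-th derivative of level $j$ is bounded by $Kw_j/\sum_iw_i$. Hence $y\in\F_K^1$.

\emph{Reading the symbols.} As in a Faber--Schauder expansion, a finite difference isolates each coefficient:
\begin{equation}\label{eq:read}
s_{j,k}=\frac{-1}{(n+1)A_j}\sum_{\nu=0}^{n+1}(-1)^\nu\binom{n+1}{\nu}\,y\Big(\big(k+\tfrac{\nu}{n+1}\big)h_j\Big).
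\end{equation}
Indeed, each level $i<j$ is a polynomial of degree at most $n$ on the slot, so the difference annihilates it. Each level $i>j$ vanishes at the nodes, which are multiples of $h_{j+1}$. Level $j$ contributes only at $\nu=1$.

The decoder evaluates \eqref{eq:read} with $z$ in place of $y$. The polar angle of each cosine--sine pair, taken as $0$ for the zero pair, gives a \emph{measured residue} of $u_l(t')$ modulo $Q\tau_j^n$. Choose $\eps_0\in(0,1]$ with $\eps_0w_jh_j^n\leq2^{-n}A_j/Q$, a condition independent of $j$. Suppose that $|z-y|\leq\eps$ on the frame and
\begin{equation}\label{eq:clean}
\eps\leq\eps_0w_jh_j^n .
\end{equation}
Then each pair is within $2^{n+1}\eps/A_j\leq2/Q<1$ of the true point of the unit circle, so its angle is off by at most $\pi/Q$. The measured residue therefore has a representative within $\tau_j^n/2$ of $u_l(t')$. We use only the weaker bound $\tau_j^n$ below.

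\emph{Decoder.} Fix $t>0$ and a coordinate $l$. Let $j_0$ be the least integer with $(2n+2)\tau_{j_0}\leq t$. For $j\geq j_0$, the last $n$ completed frames of level $j$ lie in $[t/2,t]$ and start at
\[
t_{j,\nu}=(\lfloor t/\tau_j\rfloor-\nu)\tau_j,\qquad\nu=1,\dots,n.
\]
Set $P_{j_0-1}=0$. Given $P_{j-1}$, select at each $t_{j,\nu}$ the representative of the measured residue nearest to $P_{j-1}(t_{j,\nu})$, taking the smaller in a tie. Let $P_j\in\mathcal P_m$ interpolate these $n$ values. Whatever $z$ is, $|P_j-P_{j-1}|\leq Q\tau_j^n/2$ at the nodes. Lemma~\ref{le:interp}, applied to the zero function, gives
\begin{equation}\label{eq:tail}
|P_j^{(\mu)}(t)-P_{j-1}^{(\mu)}(t)|\leq C_mQ\tau_j^{n-\mu}.
\end{equation}
Thus $\lim_{j\to\infty}P_j^{(\mu)}(t)$ exists, and we take it as the $l$-th coordinate of $\hat{\mf u}_\mu(t)$. At $t=0$ the estimates are set to zero. The decoder does not use $\eps$.

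\emph{Accuracy.} By Taylor's formula there is $T_0\geq(2n+2)\tau_0$, depending on $\mf u$ only through its initial values, such that $\sup_{[0,t]}\|\mf u\|\leq(1+L)t^n$ for $t\geq T_0$. For such $t$ we have $j_0\leq0$. Let $0<\eps\leq\eps_0$, and let $J\geq0$ be the largest $j$ satisfying \eqref{eq:clean}. We claim that
\begin{equation}\label{eq:nodes}
|P_j(t_{j,\nu})-u_l(t_{j,\nu})|\leq\tau_j^n\qquad\text{for }j_0\leq j\leq J,\quad \nu=1,\dots,n.
\end{equation}
It suffices to know that $|P_{j-1}-u_l|\leq C_m(1+L)M^n\tau_j^n=(Q-3)\tau_j^n/2$ at these nodes. In that case the representative close to $u_l$ is at distance less than $Q\tau_j^n/2$ from $P_{j-1}$, and so it is selected. For $j=j_0$, the required bound follows from $t<(2n+2)M\tau_{j_0}$ and $C_m\geq(2n+2)^n$. For $j>j_0$, it follows from \eqref{eq:nodes} at level $j-1$ and Lemma~\ref{le:interp}. This proves the claim.

Lemma~\ref{le:interp} at level $J$, together with \eqref{eq:tail} for $j>J$, bounds the error in the $\mu$-th derivative by a constant times $h_{J+1}^{n-\mu}$. Since \eqref{eq:clean} fails at $J+1$ and $\eps\leq h_J^n$,
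\[
\eps_0h_{J+1}^n<\eps\,\omega(h_J^n)\leq\eps\,\omega(\eps),
\]
which gives \eqref{eq:upper}. If $\eps=0$, then \eqref{eq:nodes} holds for all $j\geq j_0$, and the estimates are exact. \qed

\subsubsection{Proof of Theorem~\ref{th:main}(b)}

The plan is to show that, against an accurate encoder, the leader can force the average of $y^{(n)}$ below a certain level. Each additional time scale lowers that level. If \eqref{eq:test} fails, the level eventually drops below $-K$, which is impossible.

By restricting $\mf u$ to a plane and rescaling its amplitude, we may assume $d=2$ and $L=1$. Fix an encoder. A \emph{history} is the restriction of some $\mf u\in\F_1^2$ to an interval $[0,t]$ with $t>0$. By causality, it determines $y$ on $[0,t]$. An \emph{extension} of a history is a history that coincides with it on its domain. The first lemma turns steady-state accuracy into a property of finite histories.

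\begin{lemma}\label{le:sep}
Suppose that $E_\mu(\eps)<\rho/2$ for some decoder. Then every history has an extension $\mathcal H$ such that any two extensions $\mf u_\pm$ of $\mathcal H$ to a common time $t$, with messages $y_\pm$, satisfy
\begin{equation}\label{eq:sep}
\sup_{[0,t]}|y_+-y_-|\leq\eps\quad\Longrightarrow\quad\|\mf u_+^{(\mu)}(t)-\mf u_-^{(\mu)}(t)\|\leq\rho .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there is a history, on $[0,t_1]$, all of whose extensions admit a pair violating \eqref{eq:sep}. Start from it with $z=y$. Given $\mf u$ and $z$ on $[0,t_k]$, prolong $\mf u$ by one time unit and take a violating pair, ending at $t_{k+1}\geq t_k+1$. Put $z=y_+$ on $(t_k,t_{k+1}]$. This is within $\eps$ of both messages, and it determines $\hat{\mf u}_\mu(t_{k+1})$. Keep a member of the pair for which the error at $t_{k+1}$ exceeds $\rho/2$. Repeating this indefinitely gives $E_\mu(\eps)\geq\rho/2$, a contradiction.
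\end{proof}

Property \eqref{eq:sep} passes to extensions of $\mathcal H$. It can therefore be arranged for finitely many pairs $(\eps,\rho)$ at once, even if they come from different decoders.

For a compact interval $I$, let $\mathcal B(I)\subset\mathcal P_m$ be the set of finite sums of products of $m$ affine functions that are nonnegative on $I$. For an exponent $p\geq1$, fixed later, define the barrier
\[
B(\bx)=(1-\|\bx\|^2)^{-p},\qquad\bx\in\R^2,\quad \|\bx\|<1 .
\]

\begin{definition}
Let $\|\bx\|<1$, $V\in\R$, $\sigma>0$ and $\phi=\sigma B(\bx)$. An extension over $I=[t_0,t_0+h]$ of a history ending at $t_0$ is a \emph{block of type $(\bx,V,\sigma)$ and length $h$} if, with the \emph{deficit} $D=V+\phi-y^{(n)}$,
\begin{align}
&\textstyle\int_IP(s)\,(\mf u^{(n)}(s)-\bx)\,ds=\mf 0&&\text{for all }P\in\mathcal P_m,\tag{B1}\\
&\textstyle\int_IP(s)D(s)\,ds\geq0&&\text{for all }P\in\mathcal B(I),\tag{B2}\\
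&\textstyle\big|\int_{t_0}^t(t-s)^mD(s)\,ds\big|\leq h^n\phi+h^m\int_ID&&\text{for all }t\in I.\tag{B3}
\end{align}
\end{definition}

Thus a block moves the leader's state as the constant input $\bx$ would, and it keeps weighted averages of $y^{(n)}$ below $V+\phi$. We use three elementary facts.
\begin{itemize}
\item[(F1)] If $V+\phi\geq K$, the extension with $\mf u^{(n)}\equiv\bx$ is a block, because $D\geq0$ almost everywhere.
\item[(F2)] A block remains a block when $V$ or $\sigma$ is increased, because this adds a nonnegative constant to $D$ and does not decrease $\phi$.
\item[(F3)] If $\ell:I\to[0,1]$ is affine and $0\leq\nu\leq m$, then $0\leq\int_I\ell^\nu D\leq\int_ID$. This follows from (B2), since $\ell^\nu$ and $1-\ell^\nu=(1-\ell)(1+\dots+\ell^{\nu-1})$ belong to $\mathcal B(I)$.
\end{itemize}

The next lemma is the core of the proof. Short blocks can be assembled either into a longer block with a smaller $V$, or into two different trajectories with almost the same message.

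\begin{lemma}\label{le:step}
There are $\gamma\in(0,1)$, $\Lambda\geq1$ and a power of two $N_0\geq4$, depending only on $m$ and $p$, with the following property. Let $\|\bx\|<1$, $V\in\R$ and $h,\sigma>0$. Put $\delta=1-\|\bx\|^2$ and $\phi=\sigma B(\bx)$, and let $N$ be the power of two with
\begin{equation}\label{eq:N}
N_0\delta^{1-p}\leq N<2N_0\delta^{1-p}.
\end{equation}
Suppose that every extension of a history $\mathcal H$ can be continued by a block of type $(\bx',V,\sigma)$ and length $h/N$, for every $\|\bx'\|<1$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] $\mathcal H$ can be continued by a block of type $(\bx,V-\gamma\phi/N,\sigma)$ and length $h$.
\item[(ii)] $\mathcal H$ has two extensions $\mf u_\pm$ to a common time $t$ such that, for all $\mu=0,\dots,m$,
\[
\sup_{[0,t]}|y_+-y_-|\leq\Lambda\phi\,(h/N)^n,\qquad\|\mf u_+^{(\mu)}(t)-\mf u_-^{(\mu)}(t)\|\geq\gamma\delta N^{-1/2}h^{n-\mu}.
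\]
\end{itemize}
\end{lemma}

\begin{proof}
Shift and rescale time, dividing $\mf u$ and $y$ by $h^n$, so that the new interval is $[0,1]$. This leaves the values of the $n$-th derivatives unchanged. Let $N_0$ be the least power of two with $N_0\geq2n$. Divide $[0,1]$ into the cells $I_i=[i/N,(i+1)/N]$, and call those in $[1/4,1/2]$ \emph{test cells}.

\emph{Step 1: concatenating blocks.} Take an orthonormal basis with $\bx=\|\bx\|\mf e_1$. On each cell in turn we will choose $a_i,v_i\in[-1/8,1/8]$ and append a block of type $(\bx_i,V,\sigma)$, where
\[
\bx_i=\bx+\delta(a_i\mf e_1+v_i\mf e_2).
\]
Since $1-\|\bx_i\|^2=\delta\big(1-2\|\bx\|a_i-\delta(a_i^2+v_i^2)\big)\geq\delta/2$, Taylor's formula gives
\[
B(\bx_i)=B(\bx)(1+ga_i+r_i),\qquad g=2p\|\bx\|,\qquad|r_i|\leq C_p(a_i^2+v_i^2),
\]
with $C_p$ depending only on $p$. Let $a,v,r$ be the corresponding step functions, and let $D$ equal, on each cell, the deficit of its block. Then
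\begin{equation}\label{eq:yn}
y^{(n)}=V+\phi\,(1+ga+f),\qquad f:=r-D/\phi .
\end{equation}
Put $q_i=\int_{I_i}(|r|+D/\phi)\geq0$. By (F3),
\begin{equation}\label{eq:mom}
\Big|\int_{I_i}\ell^\nu f\Big|\leq q_i\qquad\text{for affine }\ell:I_i\to[0,1]\text{ and }0\leq\nu\leq m.
\end{equation}
Lemma~\ref{le:moments} now gives a function $\chi_i$, constant on each of the $n$ cells after $I_i$ and zero elsewhere, such that
\begin{equation}\label{eq:chi}
|\chi_i|\leq\Gamma Nq_i,\qquad\int P\,(f1_{I_i}+\chi_i)=0\quad\text{for all }P\in\mathcal P_m .
\end{equation}
We need it only for test cells. Both $q_i$ and $\chi_i$ are known when $I_i$ ends.

\emph{Step 2: two runs.} Let $\beta\in(0,1)$ be a small constant. We construct two extensions, labeled $\pm$.
\begin{itemize}
\item On $[0,1/4]$, take $a=v=0$ and use the same blocks in both runs.
\item On a test cell $I_j$, take $v_j=\pm\beta/\sqrt N$. If $\|\bx\|\geq1/2$ and $\sum_{i<j}q_i\leq\beta/N$, let $a_j$ be the value of $g^{-1}\sum_{i<j}\chi_i$ on $I_j$. Otherwise take $a_j=0$. Here and below, sums of $q_i$ or $\chi_i$ run over test cells only.
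\item On $[1/2,1]$, choose $a$ and $v$ by Lemma~\ref{le:moments}, with $t_0=1/2$ and $\tau=1/N_0$, so that $\int_0^1Pa=\int_0^1Pv=0$ for all $P\in\mathcal P_m$.
\end{itemize}
Thus $v$ separates the two trajectories, while $a$ is a deadbeat feedback that cancels $f$ until a budget is exhausted.

The feedback is used only when $g\geq1$. By \eqref{eq:chi} and the budget, $|a|\leq\Gamma\beta$ on the test cells and $\int_{1/4}^{1/2}|a|\leq n\Gamma\beta/N$. On $[1/2,1]$, Lemma~\ref{le:moments} gives $|a|\leq\Gamma N_0^n\int_{1/4}^{1/2}|a|$, and likewise for $v$. Consequently, for some $\Gamma_1$ depending only on $m$,
\[
|a|,|v|\leq\Gamma_1\beta,\qquad\int_0^1(a^2+v^2)\leq\Gamma_1\beta^2/N .
\]
We can therefore fix $\beta$, depending only on $m$ and $p$, so that in both runs
\begin{equation}\label{eq:small}
|a|,|v|\leq\tfrac18,\qquad|ga+r|\leq\tfrac18,\qquad\int_0^1|r|\leq4^{-n}\beta/N .
\end{equation}
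Set $\gamma=4^{-n}\beta/n!$. Since $\sigma B(\bx_j)\leq2\phi$, property (B3) on $I_j$ gives
\begin{equation}\label{eq:partial}
\Big|\int_{j/N}^t(t-s)^mD(s)\,ds\Big|\leq2\phi N^{-n}+N^{-m}\int_{I_j}D,\qquad t\in I_j .
\end{equation}

\emph{Step 3: if $\sum_iq_i>\beta/N$ in one run, that run proves (i).} Property (B1) follows from (B1) on the cells and the vanishing moments of $a$ and $v$. The deficit for the type in (i) is
\[
\hat D=D-\phi\,(ga+r+\gamma/N),\qquad\text{so that}\quad|\hat D-D|\leq\phi/4 .
\]
By \eqref{eq:small}, $\int_{1/4}^{1/2}D\geq\phi\beta/(2N)$. For (B2), it suffices to consider a product $P$ of $m$ affine functions, each nonnegative on $[0,1]$ with maximum $1$. Then $P\in\mathcal B(I_i)$ for every cell. On a test cell each factor is at least $1/4$. Writing it as $1/4$ plus a nonnegative affine function and expanding shows that $P-4^{-m}\in\mathcal B(I_i)$. Hence
\[
\int_0^1PD\geq4^{-m}\int_{1/4}^{1/2}D\geq2\cdot4^{-n}\phi\beta/N.
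\]
Using $\int_0^1Pa=0$, $0\leq P\leq1$ and \eqref{eq:small}, we obtain
\[
\int_0^1P\hat D\geq\frac\phi N\big(2\cdot4^{-n}\beta-4^{-n}\beta-\gamma\big)\geq0 .
\]
For (B3), apply (F3) with $\ell(s)=t-s$ on the cells completed before $t$, and \eqref{eq:partial} on the current cell. As $N^n\geq16$,
\[
\Big|\int_0^t(t-s)^m\hat D(s)\,ds\Big|\leq\frac\phi4+\int_0^1D+\frac\phi8\leq\phi+\int_0^1\hat D .
\]

\emph{Step 4: if $\sum_iq_i\leq\beta/N$ in both runs, then (ii) holds at time $1/2$.} The runs agree until time $1/4$. Taylor's formula and (B1) on the test cells give
\[
\mf e_2^\top\big(\mf u_+^{(\mu)}-\mf u_-^{(\mu)}\big)(\tfrac12)=\frac{2\delta\beta}{\sqrt N}\int_{1/4}^{1/2}\frac{(\frac12-s)^{m-\mu}}{(m-\mu)!}\,ds\geq\frac{\gamma\delta}{\sqrt N}.
\]
By causality and \eqref{eq:yn}, $y_+-y_-$ vanishes until time $1/4$ and equals $\phi(R_+-R_-)/m!$ on $[1/4,1/2]$, where in each run
\[
R(t)=\int_{1/4}^t(t-s)^m(ga+f)(s)\,ds .
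\]
It remains to bound $N^n|R(t)|$ in terms of $m$ and $p$. Let $t$ lie in the test cell $I_j$.

Suppose first that $\|\bx\|\geq1/2$. The feedback is never switched off, so $ga+f=\sum_i(f1_{I_i}+\chi_i)$ on $[1/4,1/2]$. The terms with $i>j$ vanish before $t$, and those with $i<j-n$ contribute zero by \eqref{eq:chi}. For $j-n\leq i<j$, use \eqref{eq:mom} with $\ell(s)=N(t-s)/(n+1)$, together with the bound on $\chi_i$. Each such term contributes at most
\[
\big((n+1)/N\big)^mq_i+(n/N)^n\,\Gamma Nq_i .
\]
The term $i=j$ contributes at most $N^{-m}q_j+2N^{-n}$ by \eqref{eq:partial}. Since every $q_i\leq1/N$, the bound follows.

If $\|\bx\|<1/2$, then $a=0$, and \eqref{eq:mom} and \eqref{eq:partial} give $|R(t)|\leq\sum_iq_i+2N^{-n}\leq1$. In this case $N<2N_0(4/3)^{p-1}$, so the bound follows again.
\end{proof}

We now prove part (b). Suppose that \eqref{eq:test} fails and that, contrary to \eqref{eq:lower},
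\begin{equation}\label{eq:contra}
E_\mu(\eps)=O\Big(\big(\eps\,\omega(\eps)^\lambda\big)^{\frac{n-\mu}{n}}\Big)\qquad\text{as }\eps\to0 .
\end{equation}

\emph{Choice of constants.} In every case listed in the theorem, $2(n-\lambda)(n-\mu)>n$. We can thus fix $\alpha$, and then $p\geq1$, with
\begin{equation}\label{eq:exp}
\frac n{n-\mu}<\alpha<2(n-\lambda),\qquad(n-\lambda)p-n\geq\frac{\alpha(p+1)}2 .
\end{equation}
Let $\gamma,\Lambda,N_0$ be given by Lemma~\ref{le:step}. For the rest of this proof, redefine
\[
h_j=2^{-j},\qquad w_j=1/\omega(h_j^{2n}),\qquad\eps_j=c_*w_j^\lambda h_j^n\qquad(j\geq1).
\]
The $w_j\leq1$ are nonincreasing, $w_{j+1}/w_j\to1$, and $\sum_jw_j=\infty$ because \eqref{eq:test} fails. For any $c_*>0$ we have $\eps_{j+1}/\eps_j\to2^{-n}$. Hence, for large $j$, $\eps_j\geq h_j^{2n}$ and so $\eps_j\omega(\eps_j)^\lambda\leq c_*h_j^n$. By \eqref{eq:contra} and \eqref{eq:exp}, we can fix $c_*$ small and then $j_*$ large so that
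\begin{equation}\label{eq:levels}
E_\mu(\eps_j)<\tfrac12h_j^{n-\mu},\qquad\eps_{j+1}\geq2^{-\alpha(n-\mu)}\eps_j\qquad\text{for }j\geq j_* .
\end{equation}

For $\delta\in(0,1]$ and $N$ as in \eqref{eq:N}, let $l=\log_2N$, and let $l'$ be the least integer with
\begin{equation}\label{eq:lprime}
2^{-l'(n-\mu)}<\gamma\delta N^{-1/2}.
\end{equation}
Both integers are positive and are $O(1+\log(1/\delta))$. Hence there is $c\in(0,1]$, independent of $\delta$, such that
\begin{equation}\label{eq:c}
c\max(l,l')\leq\frac\gamma{2N_0\delta}\leq\frac{\gamma\,\delta^{-p}}N .
\end{equation}
Fix $\theta\in(0,1]$ with
\begin{equation}\label{eq:theta}
\Lambda(2K+2)\theta^\lambda\leq c_*\big(2^{-n}\gamma/\sqrt{2N_0}\big)^\alpha .
\end{equation}
Let $J$ be the least integer with $c\theta\sum_{j_*\leq j<J}w_j>2K+1$, and put
\[
V_k=K-c\theta\sum_{k\leq j<J}w_j\qquad(k\geq j_*).
\]
Then $V_k=K$ for $k\geq J$, $K-V_k\leq2K+2$ for all $k\geq j_*$, and $V_{j_*}<-K-1$. Finally, by Lemma~\ref{le:sep} and \eqref{eq:levels}, there is a history $\mathcal H_*$ for which \eqref{eq:sep} holds with $(\eps,\rho)=(\eps_j,h_j^{n-\mu})$ for all $j_*\leq j\leq J$.

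\emph{Induction over scales.} We claim that, for all $k\geq j_*$ and $\|\bx\|<1$, every extension of $\mathcal H_*$ can be continued by a block of type $(\bx,V_k,\theta w_k)$ and length $h_k$.

For $k\geq J$ this is (F1). Let $k<J$ and assume the claim for all larger indices. Fix $\bx$, with its associated $\delta,N,l,l'$, and put $\phi=\theta w_k\delta^{-p}$. By \eqref{eq:c} and the monotonicity of $w_j$,
\begin{equation}\label{eq:gain}
V_{k+l}\leq V_k+\gamma\phi/N,\qquad V_{k+l'}\leq V_k+\phi .
\end{equation}
If $V_k+\phi\geq K$, use (F1). Otherwise $\phi\leq2K+2$ and $V_{k+l'}<K$, so that $k+l'<J$.

The claim at index $k+l$, together with (F2), provides the hypothesis of Lemma~\ref{le:step} with $V=V_{k+l}$, $\sigma=\theta w_k$ and $h=h_k$. Alternative (i) proves the claim at index $k$, by \eqref{eq:gain} and (F2). It remains to exclude (ii).

We have $\phi\leq(2K+2)(\theta w_k\delta^{-p})^\lambda$ and $N^{-n}\leq\delta^{n(p-1)}$. Therefore
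\[
\Lambda\phi\,(h_k/N)^n\leq\Lambda(2K+2)\theta^\lambda c_*^{-1}\,\delta^{(n-\lambda)p-n}\,\eps_k .
\]
On the other hand, \eqref{eq:levels}, the minimality of $l'$ and \eqref{eq:N} give
\[
\eps_{k+l'}\geq\big(2^{-n}\gamma\delta N^{-1/2}\big)^\alpha\eps_k\geq\big(2^{-n}\gamma/\sqrt{2N_0}\big)^\alpha\,\delta^{\alpha(p+1)/2}\,\eps_k .
\]
By \eqref{eq:exp} and \eqref{eq:theta}, the two messages in (ii) would differ by at most $\eps_{k+l'}$. By \eqref{eq:lprime}, the $\mu$-th derivatives of the two trajectories would differ by more than $h_{k+l'}^{n-\mu}$. This contradicts the choice of $\mathcal H_*$, and the claim follows.

\emph{Conclusion.} Take $k=j_*$ and $\bx=\mf 0$. By (B2) with $P=1$, the average of $y^{(n)}$ over the resulting block is at most $V_{j_*}+\theta w_{j_*}<-K$. This contradicts $y\in\F_K^1$. \qed

\section{Performance analysis}\label{sec:perf}

\subsection{Distributed differentiation of a vector-valued leader}

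\begin{proposition}\label{prop:net}
In the setting of Theorem~\ref{th:main}(a), let Assumption~\ref{as:graph} hold. Let the leader emit the message \eqref{eq:enc}, let the agents run \eqref{eq:protocol} with the gains of Lemma~\ref{le:source}, and let agent $i$ apply the decoder to $z=x_{i,0}$. If $|y_i-y|\leq\eps$ with $\eps$ sufficiently small, then, for all initial conditions and after a finite time, the estimates of every agent satisfy \eqref{eq:upper} with a constant that also depends on the network. If $\eps=0$, they are exact.
\end{proposition}
\begin{proof}
By Lemma~\ref{le:source}, $|x_{i,0}-y|\leq c_0\eps$ on $[t/2,t]$ once $t\geq2T$. If $c_0\eps\leq\eps_0$, Theorem~\ref{th:main}(a) applies for $t\geq\max(2T,T_0)$. Finally, $\omega(c_0\eps)\leq\omega(\eps)$ because $c_0\geq1$.
\end{proof}

Each agent decodes its own state, so it still need not know which neighbor is the leader. Moreover, replacing \eqref{eq:protocol} cannot remove the loss. If all the $y_i$ carry the same noise, any deterministic causal protocol started from a fixed state defines a decoder at each agent. Theorem~\ref{th:main}(b) then applies, however much the followers exchange among themselves.

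\subsection{Robustness to measurement noise}

The leader may know its own position only through a noisy sensor.

\begin{proposition}
Theorem~\ref{th:main}(a) and Proposition~\ref{prop:net} remain true, with the same constants, if the symbols in \eqref{eq:enc} are computed from any signal within $\eps$ of $\mf u$.
\end{proposition}
\begin{proof}
The symbols still lie in $[-1,1]$, so $y\in\F_K^1$. Under \eqref{eq:clean}, the sensor error adds at most $\eps\leq h_j^n\leq\tau_j^n/2$ to the error of a measured residue. The total is at most $\tau_j^n$, which is the bound used in Section~\ref{sec:upper}.
\end{proof}

\begin{remark}
The loss is the cost of serving all noise levels with one encoder. Given a bound $\bar\eps$, put $\tau^n=\bar\eps/\eps_0$, encode the signal $\tau^{-n}\mf u(\tau t)$ into $\tilde y$, and send $\tau^n\tilde y(t/\tau)$. This scaling preserves $\F_L^d$ and $\F_K^1$. With the decoder scaled accordingly, it gives $E_\mu(\bar\eps)\leq C'\bar\eps^{(n-\mu)/n}$, where $C'$ is independent of $\bar\eps$. By Theorem~\ref{th:main}(b), this design cannot keep such a bound at all smaller noise levels.
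\end{remark}

\subsection{Messages with two components}

A second scalar lets each pulse be orthogonal to the coarser ones, so that their contributions add in squares.

\begin{proposition}\label{prop:two}
Let $m\geq1$, $d\geq2$, and let $\omega$ be a loss factor with $\int_0^1d\eps/(\eps\,\omega(\eps)^2)<\infty$. Then the conclusion of Theorem~\ref{th:main}(a) holds with a message $\mf y\in\F_K^2$ and noise measured in the Euclidean norm.
\end{proposition}
\begin{proof}
With the notation of Section~\ref{sec:upper}, we now have $\sum_jw_j^2<\infty$. In the definition of $A_j$, replace $\sum_iw_i$ by $2(\sum_iw_i^2)^{1/2}$. On slot $k$ of level $j$, the $n$-th derivative of the sum of the levels $i<j$ is a constant vector. Choose, by a fixed rule, a unit vector $\mf n_{j,k}$ orthogonal to it, and replace $s_{j,k}$ in \eqref{eq:enc} by $(1+s_{j,k})\mf n_{j,k}$. This recursion is causal. It is well defined because only finitely many coarser levels are nonzero on a given slot.

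By Pythagoras' theorem, every partial sum has $n$-th derivative of norm at most $K$, so $\mf y\in\F_K^2$. The right-hand side of \eqref{eq:read} now equals $(1+s_{j,k})\mf n_{j,k}$. Taking its norm and subtracting $1$ recovers the symbol with the same error bound. The rest of the proof is unchanged.
\end{proof}

\section{Example: a planar second-order leader}\label{sec:ex}

Take $m=1$ and $d=2$, a leader in the plane with bounded acceleration. Then $M=9$, and $\ddot\psi$ takes the values $162$, $-324$ and $162$ on the three consecutive thirds of $[1/9,4/9]$. A frame has four slots. If $z_0,\dots,z_3$ are the equally spaced samples of $z$ in a slot of level $j$, endpoints included, the decoder reads the symbol as
\[
\frac{z_3-3z_2+3z_1-z_0}{3A_j}.
\]
Each $P_j$ is the line through two unwrapped positions.

With $\omega(\eps)=\log^2(e/\eps)$, Proposition~\ref{prop:net} gives every agent a position error $O(\eps\log^2(1/\eps))$ and a velocity error $O(\sqrt\eps\,\log(1/\eps))$. Now apply Theorem~\ref{th:main}(b) with $\omega(\eps)=\log(e/\eps)$. No encoder into scalar messages of bounded acceleration achieves a position error $O(\eps\log(1/\eps))$. Nor does any achieve a velocity error $O(\sqrt\eps\,\log^\kappa(1/\eps))$ with $\kappa<1/2$, whereas every $\kappa>1/2$ is attainable by part (a).

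\section{Conclusions}\label{sec:concl}

A network that exchanges one scalar can differentiate a leader of any dimension exactly, given a causal encoder and a common clock. For $m\geq1$, $d\geq2$ and messages with bounded $(m+1)$-th derivative, the integral test \eqref{eq:test} determines which loss factors are attainable for the full state. The exponents of the RED accuracy survive, but a logarithmic factor is unavoidable when the noise level is unknown.

The construction uses infinitely many time scales, and its constants have not been optimized. When $m=1$ and only the velocity is wanted, we have found the critical power of the logarithm but have not decided whether it is attained. The optimal loss for messages with more than one but fewer than $d$ components also remains open.

\appendix
\section{Auxiliary results}

\begin{lemma}[{\cite[Theorem 1 and Proposition 2]{source}}]\label{le:source}
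Let Assumption~\ref{as:graph} hold, and let $m\geq1$ and $K>0$. There are gains $\tilde L,k_0,\dots,k_m>0$ and a constant $c_0\geq1$ such that, if $y\in\F_K^1$ and the $y_i$ are measurable with $|y_i-y|\leq\eps$ for some $\eps\geq0$, then every solution of \eqref{eq:protocol} satisfies $|x_{i,0}(t)-y(t)|\leq c_0\eps$ for all $i$ and all $t$ beyond some finite $T$.
\end{lemma}

\begin{lemma}\label{le:interp}
There is $C_m\geq(2n+2)^n$, depending only on $m$, with the following property. Let $L,\rho\geq0$, $f\in\F_L^1$, $\tau>0$ and $t\geq(n+1)\tau$. If $P\in\mathcal P_m$ satisfies $|P-f|\leq\rho\tau^n$ at the points $(\lfloor t/\tau\rfloor-\nu)\tau$, $\nu=1,\dots,n$, then
\[
|P^{(\mu)}-f^{(\mu)}|\leq C_m(\rho+L)\tau^{n-\mu}\quad\text{on }[t-(n+1)\tau,t],\qquad\mu=0,\dots,m .
\]
\end{lemma}
\begin{proof}
Let $F\in\mathcal P_m$ be the Taylor polynomial of $f$ at $t$. On the stated interval, $|F^{(\mu)}-f^{(\mu)}|\leq L((n+1)\tau)^{n-\mu}$. Hence $|P-F|\leq(\rho+(n+1)^nL)\tau^n$ at the nodes. Expand $P-F$ in the Lagrange basis of these equally spaced nodes. The $\mu$-th derivatives of the basis polynomials are bounded on the interval by $\tau^{-\mu}$ times a constant depending only on $m$.
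\end{proof}

\begin{lemma}\label{le:moments}
There is $\Gamma\geq1$, depending only on $m$, with the following property. Given $t_0\in\R$, $\tau>0$ and numbers $|M_\nu|\leq q$, $\nu=0,\dots,m$, there is a function $\chi$, constant on each of the $n$ consecutive intervals of length $\tau$ starting at $t_0$ and zero elsewhere, such that
\[
|\chi|\leq\Gamma q/\tau,\qquad\int\Big(\frac{t_0-s}\tau\Big)^\nu\chi(s)\,ds=-M_\nu,\qquad\nu=0,\dots,m .
\]
\end{lemma}
\begin{proof}
By a change of variables, take $t_0=0$ and $\tau=1$. The conditions form an $n\times n$ linear system whose matrix depends only on $m$. If it were singular, some nonzero $P\in\mathcal P_m$ would have zero integral over each of the $n$ intervals. It would then have $n>m$ distinct roots, which is impossible.
\end{proof}

\end{document}
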